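# A Sharp Threshold for Truncating the Path Encoding of a Sampled Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The path encoding represents a neural architecture by its input–output paths, and in practice only the short paths are kept. For random architectures with $n$ nodes and about $k$ edges, White, Neiswanger, Nolen and Savani located the necessary truncation length up to a constant factor, measuring the loss by a ratio of expected path counts.

We determine the threshold for the sampled architecture itself, at every density $k\ge n$. It lies at $n\mu(p)$ and has width $O(\sqrt{k/n})$, where $p$ is the edge probability and $\mu(p)=p-3p^2+o(p^2)$. Its profile is Gaussian whenever the expected number of paths diverges. The ratio of expectations gives the wrong profile once $k$ reaches order $n^{5/3}$. We also find the threshold for the nonzero bits of the one-hot encoding with $r$ operations. For $n\log n\ll k\ll n^2$, it is asymptotically $2k/n$ if $r\ge3$ and $ek/n$ if $r=2$.

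## 1 Introduction

Neural architecture search (NAS) algorithms commonly treat an architecture as a directed acyclic graph (DAG) whose nodes carry operations. The path encoding [1] records which sequences of operations occur between the input and the output. Its dimension is exponential in the largest path length $x$ that is kept, so a constant-factor error in $x$ changes the dimension by a power.

White et al. [2] proved that a phase transition occurs when $x$ has order $k/n$. Their theorem leaves two things open. First, its upper and lower bounds on $x$ differ by a factor of more than $265$. Second, it concerns the expected number of short paths divided by the expected number of all paths, and these expectations can be dominated by rare graphs. We therefore ask: *where can we truncate the encoding of the architecture that was actually drawn?*

We answer this question over the whole range of parameters in [2]. The range includes sparse graphs, where the sampler conditions on a rare event, and dense graphs, where expected path counts predict the wrong threshold.

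**Our contributions.**

- We prove a threshold with window $O(\sqrt{k/n})$ for the fraction of paths retained in a sampled architecture. We give its Gaussian profile and a two-term expansion of its location (Theorem 3.1).
- We show that the ratio of expectations always bounds the expected retained fraction from below (Theorem 3.2). For $k/n\to\infty$, we characterize exactly when it describes a typical architecture (Corollary 3.3).
- We determine the threshold when paths with the same operations are counted once, as they are in the one-hot encoding (Theorem 3.4).

## 2 Related Work

**Path encodings.** The encoding was introduced in [1], with a truncation guarantee for $k=n+O(1)$. The closest earlier result is the main theorem of [2], recalled in (3.1) below. We know of no later sharpening of it.

**Random DAGs.** Before conditioning, the model is the Barak–Erdős graph [3], known in ecology as the cascade model. Expected chain counts in this model are classical [4]. Other work treats longest paths [5], reachability [6] and shortest paths [7]; see the survey [8]. We are not aware of a limit theorem for the lengths of all input–output paths in one sample. Goldsheid and Zeitouni [9] study the growth rate of a signed version of the path-counting recursion.

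**Techniques.** The contrast between typical and expected path counts is familiar from directed polymers, and our sparse-case argument follows the second moment method used there [10]. Loss of memory in products of positive random matrices goes back to Furstenberg and Kesten [11], and measuring it by $2\times2$ minors is standard [12]. Here the dimension grows, and we need an estimate that is uniform in $p$. We also use Bernstein's blocking method and Harris's inequality [13].

## 3 Path Encodings of Random Architectures

Let $10\le n\le k\le n(n-1)/2$, and put

$$p=\frac{2k}{n(n-1)},\quad q=1-p,\quad \beta=\frac p{1+p},\quad d=np,\quad \lambda=p(1+p)^{n-2}.$$

The graph $G'$ on nodes $1,\dots,n$ contains each edge $i\to j$, $i<j$, independently with probability $p$. Each node independently receives one of $r$ operations, chosen uniformly. The graph is *valid* if it has a path from $1$ to $n$. The sampled architecture $G$ of [2] is $G'$ conditioned on validity.

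The length of a path is its number of edges. The expected number of $1$–$n$ paths of length $\ell$ in $G'$ is $a_\ell=\binom{n-2}{\ell-1}p^\ell$, and $\sum_\ell a_\ell=\lambda$. Note that $d\sim 2k/n$, and that $\lambda\to\infty$ exactly when $d-\log n+\log\log n\to\infty$. Logarithms are natural.

### 3.1 The truncation threshold

The quantity studied in [2] is $b(k,x)=\lambda^{-1}\sum_{\ell\le x}a_\ell$. In the form proved in its appendix, the main theorem of [2] says that for $c>3$,

$$b(k,x)>1-c^{1-x}\ \text{ if }x>\frac{2eck}{n},\qquad b(k,x)<2^{-k/(2n)}\ \text{ if }x<\frac{k}{2ecn}.\tag{3.1}$$

Normalizing the counts $a_\ell$ gives the elementary identity

$$b(k,x)=P\big(1+\mathrm{Bin}(n-2,\beta)\le x\big).\tag{3.2}$$

So $b$ has a Gaussian transition at $n\beta$ when $d\to\infty$. Our concern is the random variable

$$B(x)=\frac{\#\{1\text{–}n\text{ paths of }G\text{ with length at most }x\}}{\#\{1\text{–}n\text{ paths of }G\}}.$$

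Let $M$ be the average length of the $1$–$n$ paths of $G$, and let $\Phi$ be the standard normal distribution function. Our main result is the following.

**Theorem 3.1.** *There are continuous functions $\mu,\sigma,\tau:(0,1]\to[0,\infty)$, with $\sigma>0$, for which the following hold.*

*(a) For every $\varepsilon>0$ there is $K$ such that, for all $10\le n\le k\le n(n-1)/2$, with probability at least $1-\varepsilon$,*

$$B\big(n\mu(p)-K\sqrt d\big)\le\varepsilon\quad\text{and}\quad B\big(n\mu(p)+K\sqrt d\big)\ge1-\varepsilon.$$

*(b) If $\lambda\to\infty$, then*

$$\sup_x\left|B(x)-\Phi\Big(\frac{x-M}{\sigma(p)\sqrt n}\Big)\right|\to0\quad\text{in probability},$$

*and $E\,e^{is(M-n\mu(p))/\sqrt d}=e^{-s^2\tau(p)^2/(2p)}+o(1)$ for each real $s$.*

*(c) As $p\to0$,*

$$\mu(p)=p-3p^2+o(p^2),\qquad \sigma(p)^2\sim p,\qquad \tau(p)^2=o(p).$$

*Moreover, there are absolute constants $c,C>0$ with $c\,p^2q\le\beta-\mu(p)\le C\,p^2q$ for all $p$.*

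In particular, if $\lambda\to\infty$ and $k=o(n^2)$, then $B(n\mu(p)+y\sqrt d)\to\Phi(y)$ in probability for every $y$. The order of the window in (a) therefore cannot be reduced.

**Proof sketch.** We show that the matrix of path counts across an interval of $C\log n/p$ nodes is very close to rank one. To do so, we compare a lower bound on its entries with a second moment bound on its minors. Distant parts of a uniformly chosen path are then almost independent, which defines $\mu,\sigma,\tau$ and gives (b) for $d\ge n^{1/4}$.

For $np^2\to0$, a second moment computation applies directly. The two ranges overlap, and comparing them gives the asymptotics of $\sigma$ and $\tau$. Finally, $\mu$ is the probability that the path visits a given node far from both ends, and we expand this probability in $p$. Complete proofs of all results are in Appendix A. ∎

Next we compare $B$ with $b$. One inequality holds without any error term.

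**Theorem 3.2.** *For all $n,k,x$, we have $E\,B(x)\ge b(k,x)$.*

**Corollary 3.3.** *Suppose $k/n\to\infty$, and let $D_n=\sup_x|B(x)-b(k,x)|$. Then $D_n\to0$ in probability if and only if*

$$\lambda\to\infty\quad\text{and}\quad np^3q^2\to0.$$

*If $k\sim an^{5/3}$ with $a>0$, then $D_n\to2\Phi((2a)^{3/2})-1$ in probability. If $np^3q^2\to\infty$, then $D_n\to1$ in probability.*

Thus, for $n^{5/3}\ll k\ll n^2$, there are truncation lengths at which $b$ tends to $0$ although a typical architecture keeps almost all of its paths.

Both $b$ and $B$ count paths with multiplicity. The one-hot encoding instead has one bit for each *word*, that is, each sequence of operations on the interior nodes of a path. Let $F(x)$ be the fraction of the nonzero bits of the encoding of $G$ that come from paths of length at most $x$.

**Theorem 3.4.** *Fix $r\ge2$ and $\varepsilon>0$, and let $\alpha=\max(1,e/r)$. There is $c>0$ such that, if $n\log n\ll k\ll n^2$, then with probability tending to one,*

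$$F((\alpha-\varepsilon)d)\le e^{-cd}\quad\text{and}\quad F((\alpha+\varepsilon)d)\ge1-e^{-cd}.$$

**Proof sketch.** The number of words of length $yd$ is limited both by $r^{yd}$ and by the number of paths. On the exponential scale, the smaller of these bounds is largest at $y=\alpha$. We attain that exponent by concatenating short blocks in which few paths share a word. ∎

## 4 Conclusion

We located the truncation threshold of a sampled architecture at every density and identified when expected path counts describe it. With two operations, keeping almost all paths is not enough to keep almost all nonzero bits. The results are theoretical and, as in [2], concern the sampling distribution rather than the accuracy of a trained predictor. We do not know a closed form for $\mu(p)$.

## References

[1] C. White, W. Neiswanger, Y. Savani. BANANAS: Bayesian optimization with neural architectures for neural architecture search. arXiv:1910.11858.

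[2] C. White, W. Neiswanger, S. Nolen, Y. Savani. A study on encodings for neural architecture search. NeurIPS 2020.

[3] A. Barak, P. Erdős. On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM J. Algebraic Discrete Methods*, 1984.

[4] J. Cohen, F. Briand, C. Newman. *Community Food Webs: Data and Theory*. Springer, 1990.

[5] C. Newman. Chain lengths in certain random directed graphs. *Random Structures Algorithms*, 1992.

[6] B. Pittel, R. Tungol. A phase transition phenomenon in a random directed acyclic graph. *Random Structures Algorithms*, 2001.

[7] B. Mallein, P. Tesemnikov. On the length of the shortest path in a sparse Barak–Erdős graph. arXiv:2112.14932.

[8] S. Foss, T. Konstantopoulos, B. Mallein, S. Ramassamy. Last passage percolation and limit theorems in Barak–Erdős directed random graphs and related models. arXiv:2312.02884.

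[9] I. Goldsheid, O. Zeitouni. Exponential growth of random infinite Fibonacci sequences. arXiv:2505.00377.

[10] E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.*, 1989.

[11] H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.*, 1960.

[12] P. Bougerol, J. Lacroix. *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.

[13] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

## A Details from Section 3 (Path Encodings of Random Architectures)

The lemmas concern the unconditioned graph $G'$, with arbitrary $p\in(0,1]$ and edge indicators $\xi_{ij}$. Let $Z$ be its number of $1$–$n$ paths. Let $\pi$ be a uniformly chosen such path, $|\pi|$ its length, and $1_v$ the indicator of $v\in\pi$.

For a fixed graph, $\langle\cdot\rangle$ and $\mathrm{cov}$ denote expectation and covariance over $\pi$, and $M,V$ are the mean and variance of $|\pi|$. If $Z=0$, we set $\pi=\emptyset$ and $M=V=0$. The letters $C,c$ denote positive constants, absolute unless stated otherwise.

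### A.1 Comparison with the ratio of expectations

**Lemma A.1.** *Fix $u<v<w$ and all edges except $uv,vw,uw$. Suppose there are paths, possibly of length zero, from $1$ to $u$ and from $w$ to $n$. Let $Z_{abc}$ be the value of $Z$ when $(\xi_{uv},\xi_{vw},\xi_{uw})=(a,b,c)$. Then*

$$E[Z^{-1}\mid \xi_{uw}=1]-E[Z^{-1}\mid\xi_{uv}=\xi_{vw}=1]\ \ge\ pq\,(Z_{011}^{-1}-Z_{111}^{-1})\ \ge\ 0.$$

*Proof.* Replacing the edge $uw$, when it is used, by $uv,vw$ is an injection showing $Z_{a01}\le Z_{110}$. Hence the first expectation is at least $q/Z_{110}+pq/Z_{011}+p^2/Z_{111}$. The second equals $q/Z_{110}+p/Z_{111}$. ∎

**Proof of Theorem 3.2.** For $I\subseteq\{2,\dots,n-1\}$, let $g(I)$ be the expectation of $1/Z$ given that the path with interior $I$ is present. By Lemma A.1, $g$ is nonincreasing under inclusion. For the sampled architecture,

$$E\,B(x)=\frac{\sum_{|I|+1\le x}p^{|I|}g(I)}{\sum_Ip^{|I|}g(I)}.$$

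The weights $p^{|I|}$ are proportional to the product measure with parameter $\beta$. Harris's inequality states that two nonincreasing functions have nonnegative covariance under a product measure. Apply it to $g$ and the indicator of $|I|+1\le x$, and use (3.2). ∎

### A.2 The growth process

Expose the nodes from left to right. After $j$ steps, let $z$ list the numbers of paths from node $1$ to nodes $1,\dots,j+1$. Initially $z=(1)$. Each step appends $\xi\cdot z$, where $\xi$ is a fresh Bernoulli($p$) vector. Put

$$S=\sum z_i,\quad w=z/S,\quad Q=\sum w_i^2,\quad R=\sum w_i^3,\quad Y=\xi\cdot w\in[0,1].$$

A prime denotes the value after the next step, so $S'=S(1+Y)$. A tilde denotes the same process run from the right end. Cauchy–Schwarz gives $Q^2\le R$. Given the past,

$$EY=p,\qquad EY^2=p^2+pqQ,\qquad EY^3\le p^3+3p^2Q+pR.\tag{A.1}$$

**Lemma A.2.** *We have $EQ_j\le4p+(1-p/4)^j$, $\ \limsup_jER_j\le Cp^2$, and $\limsup_j|EQ_j-p|\le Cp^2$.*

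*Proof.* Since $Q'=(Q+Y^2)/(1+Y)^2$ and $R'=(R+Y^3)/(1+Y)^3$,

$$Q'-Q\le \frac{Y(Y-2Q)}{(1+Y)^2},\qquad R'-R\le\frac{Y(Y^2-3R)}{(1+Y)^3}.$$

Condition on the past and let $E^*[\,\cdot\,]=E[Y\,\cdot\,]/p$. By (A.1), $E^*(Y-2Q)\le p-Q$ and $E^*(Y^2-3R)\le p^2+3pQ-2R$. An increasing and a decreasing function of $Y$ have nonpositive covariance under $E^*$. Since $1\le1+Y\le2$, it follows that

$$E(Q'-Q)\le p^2-pQ/4,\qquad E(R'-R)\le p^3+3p^2Q-pR/4.$$

Iterating gives the first two claims. Also $Q'-Q=Y^2-2QY+O(Y^3+QY^2)$, so

$$EQ_{j+1}=(1-p)EQ_j+p^2+O(p^3+p^2EQ_j+pER_j).$$

The error is $O(p^3)$ for large $j$, which gives the third claim. ∎

### A.3 Loss of memory

Let $J$ be an interval of $m$ nodes. For nodes $u<J<v$, let $K^J_{uv}$ count the $u$–$v$ paths whose interior lies in $J$, including the direct edge.

**Lemma A.3.** $P(K^J_{uv}=0)\le p^{-1}e^{-pm/2}$.

*Proof.* Expose $J$ in order. The number $\rho$ of reached nodes, including $u$, increases by one with probability $1-q^\rho$. Let $f(\rho)=q^\rho/(1-q^\rho)$. Its expected decrease in one step is $pq^\rho/(1-q^{\rho+1})\ge pf(\rho)/2$. The required probability is therefore $Eq^{\rho_m}\le Ef(\rho_m)\le(q/p)(1-p/2)^m$. ∎

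**Lemma A.4.** *Let $u,u'<J<v,v'$ and $\eta=Cp^{-2}e^{-cpm}$. With probability at least $1-\eta$, each of the four counts below is at least $1/\eta$, and*

$$\left|\frac{K^J_{uv}K^J_{u'v'}}{K^J_{uv'}K^J_{u'v}}-1\right|\le\eta.$$

*Proof.* **The entries.** Run the growth process from $u$ through $J$, and let $T=\sum_{i<j}z_iz_j=S^2(1-Q)/2$. If $T>0$, then $T'/T=1+2Y/(1-Q)$. The inequality $\log(1+x)\ge2x/(2+x)$ gives

$$\log(T'/T)\ge H:=\frac{2Y}{1-Q+Y}\in[0,2].$$

Given the past, Cauchy–Schwarz and (A.1) yield

$$EH\ge\frac{2(EY)^2}{E[Y(1-Q+Y)]}=\frac{2p}{1+p-pQ}\ge2\beta.$$

With $\gamma=1/100$, we get $E(T'/T)^{-\gamma}\le1-\gamma(1-\gamma)EH\le e^{-1.98\gamma\beta}$.

Set $\Psi=T^{-\gamma}$ if $T>0$, and $\Psi=2$ otherwise. If $T=0$, then $z=(1,0,\dots,0)$ and $E\Psi'=2-p$, so the same contraction holds. Thus $E\Psi_j\le2e^{-1.98\gamma\beta j}$. Since $S^{-2\gamma}\le\Psi$, Markov's inequality gives

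$$P(S_j\le e^{0.98\beta j})\le2e^{-0.02\gamma\beta j}.$$

Take $j=\lceil0.98m\rceil$. Outside this event, some exposed node receives at least $e^{0.96\beta m}/(m+1)$ paths from $u$. Join it to $v$ through the remaining $m-j$ nodes by Lemma A.3, which uses only unexposed edges. As $\beta\ge p/2$,

$$P\big(K^J_{uv}<e^{0.96\beta m}/(m+1)\big)\le Cp^{-1}e^{-cpm}.\tag{A.2}$$

**The minor.** We may assume $u\ne u'$ and $v\ne v'$. Let $z,\bar z$ count paths from $u$ and $u'$ respectively. They are indexed by $u,u'$ and the exposed nodes of $J$. They start at $(1,0)$ and $(0,1)$ and are extended using the same vectors $\xi$. Put

$$\omega_{ij}=z_i\bar z_j-z_j\bar z_i,\quad y_i=\sum_j\omega_{ij},\quad A_1=\sum_{i,j}\omega_{ij}^2,\quad A_2=\sum_iy_i^2.$$

A step appends the column $\omega\xi$ to the antisymmetric matrix $\omega$, together with the corresponding row. It replaces $y$ by $(y+\omega\xi,\ y\cdot\xi)$. Since $\sum y_i=0$, given the past we have

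$$EA_1'=(1+2pq)A_1+2p^2A_2,\qquad EA_2'=pqA_1+(1+3p)A_2.$$

Hence $E(A_1'+A_2')\le(1+p)(1+2p)(A_1+A_2)$, and initially $A_1+A_2=4$. Using $\log(1+x)\le x/\sqrt{1+x}$,

$$\log\big((1+p)(1+2p)\big)\le\beta\big(\sqrt2+4/\sqrt3\big)<3.75\beta.$$

The minor $D=K^J_{uv}K^J_{u'v'}-K^J_{uv'}K^J_{u'v}$ equals $\sum_{i,j}\xi_{iv}\xi_{jv'}\omega_{ij}$. Therefore $ED^2\le4(m+2)^2e^{3.75\beta m}$, and

$$P(|D|>e^{1.9\beta m})\le4(m+2)^2e^{-0.05\beta m}.$$

Outside this event and the four events in (A.2), the ratio differs from $1$ by at most $(m+1)^2e^{-0.02\beta m}$. Finally, $(m+2)^2e^{-cpm}\le Cp^{-2}e^{-cpm/2}$ absorbs the polynomial factors. ∎

### A.4 The functions μ, σ, τ and the Gaussian limits

**Lemma A.5.** *There are continuous functions $\mu,\sigma,\tau\ge0$ on $(0,1]$ such that, for $n\ge\max(10,1/p)$,*

$$|EM-n\mu|\le C\log n,\quad \big|\sqrt{\operatorname{Var}M}-\tau\sqrt n\big|\le C\log n,\quad \|V-n\sigma^2\|_2\le C\sqrt d\log^2n.$$

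*Moreover, $\sigma^2\ge p^5/32$.*

*Proof.* **A good event.** Extend the graph to all integers. Fix an integer $N\ge\max(10,1/p)$, and set $L=\lceil C_0\log N/p\rceil$ and $\Omega=[-3L,N+4L]$. Then $|\Omega|=O(N^2)$. Let $\mathcal E$ be the event that, for every interval $J\subset\Omega$ of $L$ nodes:

- no path inside $J$ has more than $C_1\log N$ nodes;
- the conclusions of Lemma A.4 hold with $\eta=N^{-20}$ for all $u,u'<J<v,v'$ in $\Omega$.

The expected number of $j$-node paths in $J$ is at most $p^{-1}(eLp/j)^j$. For large absolute $C_0$ and then large $C_1$, a union bound gives $P(\mathcal E^c)\le N^{-20}$.

On $\mathcal E$, each $K^J_{uv}$ is a function of $u$ times a function of $v$, up to a factor $1+O(N^{-20})$. This has two consequences for a uniform path $\pi$ between any $s<t$ in $\Omega$. Distances between laws are in total variation.

*(I) If $s<J<t$, the joint law of the parts of $\pi$ before and after $J$ is within $O(N^{-20})$ of the product of its marginals.* Indeed, a left part ending at $u$ and a right part starting at $v$ have joint probability proportional to $K^J_{uv}$.

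*(II) Let $I_v=[v-L,v+L]$. Up to $O(N^{-20})$, the law of $\pi\cap I_v$ is the same for all $s\le v-3L$ and $t\ge v+3L$.* To see this, take $J\subset I_v$. Given its parts outside $J$, the path avoids $J$ with probability at most $N^{-20}$, because every count $K^J$ is at least $N^{20}$. So we may ignore the case $\pi\cap I_v=\emptyset$.

Now let $J_1,J_2$ be the intervals of $L$ nodes adjacent to $I_v$, and let $Z(a,b)$ count the $a$–$b$ paths. A path in $I_v$ from $x$ to $y$ equals $\pi\cap I_v$ with probability proportional to

$$\Big(\sum_{u<J_1}Z(s,u)K^{J_1}_{ux}\Big)\Big(\sum_{u>J_2}K^{J_2}_{yu}Z(u,t)\Big).$$

After factorizing $K^{J_1}$ and $K^{J_2}$, the dependence on $s,t$ cancels in the normalization. This proves (II).

By (I), $\mathrm{cov}(1_v,|\pi|)=\mathrm{cov}(1_v,\#(\pi\cap I_v))+O(N^{-18})$. The last covariance is at most $C\langle1_v\rangle\log N$ in absolute value. So on $\mathcal E$, every interval $J\subset[s,t]$ of at most $L$ nodes satisfies

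$$\sum_{v\in J}\langle1_v\rangle\le C\log N,\qquad\sum_{v\in J}|\mathrm{cov}(1_v,|\pi|)|\le C\log^2N.\tag{A.3}$$

**Local approximation.** Using the uniform path from $v-3L$ to $v+3L$, define

$$f_v=\langle1_v\rangle,\qquad g_v=\mathrm{cov}(1_v,\#(\pi\cap I_v)).$$

These sequences are stationary and $6L$-dependent, with $0\le f_v\le1$ and $|g_v|\le3L$. These bounds make $\mathcal E^c$ negligible in the next two displays. Applying (II) and (A.3) with $s,t$ the ends of $\Omega$ gives, for intervals $J$ of at most $L$ nodes,

$$\Big\|\sum_{v\in J}f_v\Big\|_3\le C\log N,\qquad\Big\|\sum_{v\in J}g_v\Big\|_2\le C\log^2N.\tag{A.4}$$

For $n\le N$, take $(s,t)=(1,n)$. Use (II) at distance at least $3L$ from both ends, and (A.3) and (A.4) elsewhere. This gives

$$\Big\|M-\sum_{v=1}^nf_v\Big\|_2\le C\log N,\qquad\Big\|V-\sum_{v=1}^ng_v\Big\|_2\le C\log^2N.\tag{A.5}$$

**Passing to the limit.** Put $\mu_N=Ef_0$, $\nu_N=Eg_0$ and $\tau_N^2=\sum_v\operatorname{Cov}(f_0,f_v)\ge0$. The difference between $n\tau_N^2$ and $\operatorname{Var}\sum_1^nf_v$ consists of two covariances between sums over intervals of at most $6L$ nodes. Thus (A.4) and finite dependence give

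$$\operatorname{Var}\sum_1^nf_v=n\tau_N^2+O(\log^2N),\qquad\operatorname{Var}\sum_1^ng_v\le C(1+np)\log^4N.\tag{A.6}$$

For $N\le N'\le2N$, apply (A.5) and (A.6) at both scales with $n=N$. We obtain

$$|\mu_N-\mu_{N'}|\le\frac{C\log N}N,\quad|\nu_N-\nu_{N'}|\le\frac{C\log^2N}N,\quad|\tau_N-\tau_{N'}|\le\frac{C\log N}{\sqrt N}.$$

Summing over doublings shows that these sequences converge, at the same rates, to limits $\mu,\sigma^2,\tau$. Taking $N=n$ proves the three estimates. The limits are continuous, since they are locally uniform limits of the continuous functions $EM/n$, $EV/n$ and $\sqrt{\operatorname{Var}M/n}$ of $p$.

**Positivity.** Call an even node $v\in[3,n-2]$ *free* if $v\pm1\in\pi$ and all three edges on $\{v-1,v,v+1\}$ are present. Condition on the graph, on the odd nodes of $\pi$, and on its even nodes that are not free. The free nodes then belong to $\pi$ independently with probability $1/2$. Hence $V\ge\langle\#\text{free nodes}\rangle/4$.

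Run the growth processes on the nodes before $v-1$ and after $v+1$. Then $Z\le8S\tilde S$. When the three edges are present, exactly $2S\tilde SY\tilde Y$ paths contain $v\pm1$. So $v$ is free with probability at least $p^5/4$, and $\sigma^2\ge p^5/32$. ∎

**Lemma A.6.** *Let $n\to\infty$ with $d\ge n^{1/4}$. There is an event of probability $1-o(1)$ on which $G'$ is valid and, for each fixed $s$, uniformly over the event,*

$$\big\langle e^{is(|\pi|-M)/\sqrt d}\big\rangle=e^{-s^2\sigma^2/(2p)}+o(1).$$

*Also, $Ee^{is(M-n\mu)/\sqrt d}=e^{-s^2\tau^2/(2p)}+o(1)$.*

*Proof.* Consider at most $d$ variables $X_j$ with $|X_j|\le n$ and $\|X_j\|_3\le C\log n$. Suppose that, for each $l$, the families $(X_j)_{j\le l}$ and $(X_j)_{j\ge l+8}$ are independent up to $O(n^{-20})$ in total variation. We claim that their sum $X$ satisfies

$$Ee^{is(X-EX)/\sqrt d}=e^{-s^2\operatorname{Var}X/(2d)}+o(1).\tag{A.7}$$

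Split the variables into alternating groups of sizes $h=\lceil d^{1/10}\rceil$ and $7$. The small groups have total variance $O((d/h)\log^2n)=o(d)$, so deleting them changes both sides by $o(1)$. The sums of the large groups can be replaced by independent copies at total variation cost $O(n^{-19})$, which changes the mean and variance by $o(1)$. After centering and division by $\sqrt d$, their third absolute moments sum to $O(h^2d^{-1/2}\log^3n)=o(1)$. Taylor expansion of the characteristic functions proves (A.7).

Now take $N=n$ in the proof of Lemma A.5, and cut $[1,n]$ into intervals of $L$ nodes, the last possibly shorter. The event $\mathcal E\cap\{|V-n\sigma^2|\le d^{3/4}\}$ has probability $1-o(1)$ and implies validity for large $n$. For each graph in it, (I) lets us apply (A.7) to the numbers of nodes of $\pi$ in the intervals. This proves the first claim. For the second, apply (A.7) to the sums of $f_v$ over the intervals, and use (A.4)–(A.6). ∎

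### A.5 Sparse graphs

**Lemma A.7.** *Suppose $d\ge1$ and $np^2\to0$. Then $EZ^2\le C(\lambda+\lambda^2)$. If also $\lambda\to\infty$, then $P(Z>0)\to1$ and, for every real $s$,*

$$\big\langle e^{s(|\pi|-d)/\sqrt d}\big\rangle\to e^{s^2/2}\quad\text{in probability}.$$

*Proof.* Give each edge weight $t$, so that the growth process appends $t\,\xi\cdot z(t)$. Let $Z(t)$ be the total weight of the $1$–$n$ paths. Let $\hat S_j(t)=S_j(t)/(1+tp)^j$, which has mean one.

Take $t=e^{s/\sqrt d}$ and $t'=e^{s'/\sqrt d}$, allowing constants to depend on $s,s'$. Put

$$\kappa=(1+tp)(1+t'p),\quad x_j=E\hat S_j(t)\hat S_j(t'),\quad\delta_j=\kappa^{-j}E[z(t)\cdot z(t')],$$

where the vectors are taken after $j$ steps. Then $x_0=\delta_0=1$. With $\rho=(1+tt'pq)/\kappa$, one step gives

$$x_{j+1}=x_j+\frac{tt'pq}\kappa\delta_j,\qquad\delta_{j+1}=\rho\,\delta_j+\frac{tt'p^2}\kappa x_j.$$

Since $\log\rho=-p+p(t-1)(t'-1)+O(p^2)$, we have $\rho^j\le Ce^{-pj}$ for $j\le n$. The sequence $x_j$ is nondecreasing, so

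$$\delta_j=\rho^j+O(px_j),\qquad x_j=1+\frac{tt'pq}\kappa\sum_{i<j}\rho^i+O(np^2x_j).$$

Therefore $x_j=O(1)$ and $\delta_j=O(p+e^{-pj})$. If $pj\to\infty$, then $1-\rho\sim p$ and $x_j\to2$. At $t=t'=1$, we obtain

$$EZ^2=\lambda^2(x_{n-2}+q\delta_{n-2}/p)\le C(\lambda^2+\lambda).$$

Now suppose $\lambda\to\infty$. Run growth processes from the two ends for $j$ and $l$ steps, where $j+l=n-2$ and $|j-l|\le1$. Write $X(t),\tilde X(t)$ for their normalized sums $\hat S$. Every path uses exactly one edge between the halves. These edges are independent, so, with $t'=t$ in $\delta$,

$$E\Big(\frac{Z(t)}{EZ(t)}-X(t)\tilde X(t)\Big)^2=\frac qp\,\delta_j\delta_l=O(p+1/\lambda)\to0.$$

Since $x_j\to2$ for every choice of $s,s'$, we have $X(t)-X(1)\to0$ in $L^2$. The same holds for $\tilde X$.

It remains to bound $X(1)$ from below. By $\log(1+Y)\ge Y-Y^2/2$, (A.1) and Lemma A.2,

$$E\log S_j\ge jp-C(1+np^2).$$

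Hence $E\log X(1)\ge-C$. As $E\log^+X(1)\le EX(1)=1$, the variables $1/X(1)$ are tight, and so are $1/\tilde X(1)$. It follows that $P(Z>0)\to1$ and

$$\frac{Z(t)}{Z(1)}=(1+o_P(1))\frac{EZ(t)}{EZ(1)}=(1+o_P(1))\,t\,\big(1+\beta(t-1)\big)^{n-2}.$$

Multiplying by $t^{-d}$ gives the limit $e^{s^2/2}$. ∎

When $\lambda\to\infty$, every subsequence has a further subsequence on which this convergence holds almost surely for all rational $s$. Convergence of moment generating functions gives convergence of distributions and of moments. Thus, in probability,

$$\sup_x\Big|B(x)-\Phi\Big(\frac{x-d}{\sqrt d}\Big)\Big|\to0,\qquad\frac{M-d}{\sqrt d}\to0,\qquad\frac Vd\to1.\tag{A.8}$$

### A.6 The location of the threshold

**Lemma A.8.** *For all $p$, we have $p^7q/128\le\beta-\mu\le q$. As $p\to0$, $\mu=p-3p^2+o(p^2)$.*

*Proof.* Recall that $\mu=\lim_NEf_0$. Run the growth processes on $[-3L,-1]$ and, from the right, on $[1,3L]$. Their weight vectors $w,\tilde w$ are independent. Set

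$$U=\Big(\sum_iw_i\xi_{i0}\Big)\Big(\sum_j\tilde w_j\xi_{0j}\Big),\qquad U_0=\sum_{i,j}w_i\tilde w_j\xi_{ij},\qquad W=U+U_0\le2.$$

The numbers of paths that visit and avoid node $0$ are $S\tilde SU$ and $S\tilde SU_0$. Hence $f_0=U/W$, with $0/0=0$. Write $E_w$ for expectation given $w,\tilde w$, and put $\psi=E_w[U/W]$. Under $E_w$, the variables $U$ and $U_0$ are independent, with means $p^2$ and $p$.

**Bounds for all $p$.** Expanding the numerators gives

$$p(1-\psi)-\psi\ge p^2\sum_{i,j}w_i\tilde w_j\Big(E_w[W^{-1}\mid\xi_{ij}=1]-E_w[W^{-1}\mid\xi_{i0}=\xi_{0j}=1]\Big),$$

where terms with $w_i\tilde w_j=0$ are omitted. Apply Lemma A.1 to the triple $i,0,j$. Since $W_{111}-W_{011}\ge w_i\tilde w_j$, the difference in parentheses is at least $pq\,w_i\tilde w_j/4$. Thus $\beta-\psi\ge p^3qQ\tilde Q/8$. The last coordinate of $w$ has the form $Y/(1+Y)$, so $EQ\ge p^2/4$. This proves the lower bound.

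Put $y=p+qQ$ and $\tilde y=p+q\tilde Q$, so that $E_wU^2=p^2y\tilde y$. By Cauchy–Schwarz,

$$\psi\ge\frac{(E_wU)^2}{E_w[UW]}=\frac{p^2}{p+y\tilde y}.$$

Since $y\tilde y\le1$, this gives $\beta-\psi\le q$. Together with $\psi\le\beta$, it also gives

$$0\le p-\psi\le y\tilde y.\tag{A.9}$$

**The expansion.** For each $p$, use Lemma A.2 to choose $N$ so large that

$$|E\psi-\mu|\le p^3,\qquad EQ=p+O(p^2),\qquad EQ^2\le ER=O(p^2).$$

First fix $K$ and suppose $R,\tilde R\le Kp^2$, allowing constants to depend on $K$. Then $Q,\tilde Q=O(p)$ and $\sum w_i^4\le R^{4/3}$. Hence

$$E_wY^4\le p^4+6p^3Q+3p^2Q^2+4p^2R+pR^{4/3}=O(p^{11/3}).$$

With (A.1), this gives $E_wU^2=O(p^4)$, $E_wU^3=O(p^6)$ and $E_wU^4=O(p^7)$. The variable $U_0-p$ has mean zero, variance $pqQ\tilde Q$, and third moment $O(pR\tilde R)=O(p^5)$. For $\Delta=W-p$, it follows that

$$E_w[U\Delta]=p^2y\tilde y,\qquad E_w[U\Delta^2]=p^3Q\tilde Q+O(p^6),\qquad E_w[U\Delta^3]=O(p^7).$$

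The identity $1/W=1/p-\Delta/p^2+\Delta^2/(p^2W)$ now yields

$$\psi=p-y\tilde y+\Gamma,\qquad\Gamma=E_w\frac{U\Delta^2}{p^2W}.$$

From $1/W\ge1/p-\Delta/p^2$ we get $\Gamma\ge Q\tilde Q-O(p^3)$.

For the reverse bound, we use that independent nonnegative variables satisfy

$$P\Big(\sum (X_i-EX_i)\le-a\Big)\le\exp\Big(-\frac{a^2}{2\sum EX_i^2}\Big),$$

which follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. So for fixed $\varepsilon\in(0,1)$, the event $U_0\le(1-\varepsilon)p$ has probability at most $e^{-\varepsilon^2/(2Kp)}$. The integrand of $\Gamma$ is at most $4/p^2$, and therefore $\Gamma\le Q\tilde Q/(1-\varepsilon)+o(p^2)$. As $\varepsilon$ is arbitrary, uniformly for $R,\tilde R\le Kp^2$,

$$p-\psi=y\tilde y-Q\tilde Q+o(p^2)=p^2+p(Q+\tilde Q)+o(p^2).$$

The restriction on $R,\tilde R$ fails with probability $O(1/K)$. Hence $p^{-2}\big(p-\psi-p^2-p(Q+\tilde Q)\big)$ tends to $0$ in probability. It is bounded in $L^2$ by (A.9) and the independence of $y$ and $\tilde y$, so its mean tends to $0$. Thus $E\psi=p-3p^2+o(p^2)$. ∎

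### A.7 Proofs of Theorem 3.1 and Corollary 3.3

**Proof of Theorem 3.1.** *(c)* Lemma A.8 gives the expansion of $\mu$, and hence $\beta-\mu\sim2p^2$ as $p\to0$. Combined with its bounds for $p$ away from $0$, this gives $\beta-\mu\asymp p^2q$ on $(0,1]$.

Next let $p\to0$ and choose $n=\lceil p^{-3/2}\rceil$. Lemmas A.5, A.6 and A.7 all apply. Comparing Lemma A.5 with (A.8) gives $\sigma^2/p\to1$. By (A.8), $|Ee^{iM/\sqrt d}|\to1$, so Lemma A.6 gives $\tau^2/p\to0$. By continuity, $\sigma^2/p$, $p/\sigma^2$ and $\tau^2/p$ are bounded on $(0,1]$.

*(b)* Passing to subsequences, we may assume that $\sigma^2/p$ converges and that either $d\ge n^{1/4}$ throughout or $d<n^{1/4}$ throughout. In the first case, use Lemma A.6 and Lévy's continuity theorem. The distribution functions converge uniformly because the limit is continuous. In the second case, $np^2\to0$, so (c) gives $n\mu=d+o(1)$, $n\sigma^2\sim d$ and $\tau^2/p\to0$. The claim then follows from (A.8). In both cases validity has probability $1-o(1)$, so the conclusions pass from $G'$ to $G$.

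*(a)* By Markov's inequality, it suffices to prove that the variables $(|\pi|-n\mu)/\sqrt d$ form a tight family under the joint law of $(G,\pi)$. Every sequence of parameters has a subsequence on which $n$ is bounded, or $\lambda\to\infty$, or $n\to\infty$ with $\lambda$ bounded. The first case is trivial, and the second follows from (b).

In the third case, $\lambda\ge n^{-1}e^{(n-2)p/2}$ forces $d=O(\log n)$. Lemma A.7 gives

$$P(Z>0)\ge\lambda^2/EZ^2\ge c\lambda,\tag{A.10}$$

where $c$ depends on the bound for $\lambda$. Hence $P(|\pi|=\ell\mid Z>0)\le a_\ell/(c\lambda)$. By (3.2), the law $(a_\ell/\lambda)_\ell$ has mean $n\mu+O(1)$ and variance at most $d$. Chebyshev's inequality gives tightness. ∎

**Proof of Corollary 3.3.** By (3.2), uniformly in $x$,

$$b(k,x)=\Phi\Big(\frac{x-n\beta}{\sqrt{n\beta(1-\beta)}}\Big)+o(1).$$

If $\lambda$ is bounded along a subsequence, then (A.10) gives $E[Z\mid Z>0]=O(1)$. The function $B$ has a jump of size at least $1/Z$, while the jumps of $b$ tend to zero. So $D_n$ does not tend to $0$ in probability.

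Let $\theta=n(\beta-\mu)/\sqrt d$. Theorem 3.1(c) gives $\theta\asymp\sqrt{np^3}\,q$. Suppose $\lambda\to\infty$. If $\theta\to0$, every limit point of $p$ is $0$ or $1$. At both ends, $\sigma^2\sim\beta(1-\beta)$ and $\tau^2=o(p)$; at $p=1$ this follows from continuity, since the complete DAG has $\sigma^2=1/4$ and $\tau=0$. Theorem 3.1(b) then gives $D_n\to0$.

Conversely, if $D_n\to0$, evaluating at $x=n\beta$ shows that $(M-n\beta)/\sqrt d\to0$ in probability. The variables $(M-n\mu)/\sqrt d$ are tight and have only centered normal limit points, possibly degenerate. Hence $\theta\to0$.

If $k\sim an^{5/3}$, then $\theta\to2(2a)^{3/2}$, and we use $\sup_y|\Phi(y+\theta)-\Phi(y)|=2\Phi(\theta/2)-1$. If $\theta\to\infty$, take $x=n(\mu+\beta)/2$. Then $b(k,x)\to0$, while $B(x)\to1$ in probability by Theorem 3.1(a). ∎

### A.8 The one-hot encoding

Let $\phi(y)=y(1-\log y)$, with $\phi(0)=0$. This function increases on $[0,1]$ and decreases afterwards.

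**Lemma A.9.** *Under the assumptions of Theorem 3.4, for each $\delta>0$, with probability $1-o(1)$ the $1$–$n$ paths of $G'$ carry at least $e^{(\phi(\alpha)-\delta)d}$ distinct words.*

*Proof.* Fix a large integer $j$, on which constants may depend. Put

$$h=j/\alpha,\qquad H=\lfloor h/p\rfloor,\qquad A=\binom Hjp^j.$$

As $p\to0$ we have $A\to h^j/j!$. As $j\to\infty$ we have $h^{-1}\log(h^j/j!)\to\phi(\alpha)>0$. So we may assume $1<A\le(e/\alpha)^j\le r^j$.

Choose an integer $m$ with $\log(1/p)\ll m\ll\min(d,p^{-1/2})$. A *block* consists of $m$ consecutive cells of $H$ nodes each. A path in a block is *regular* if it has exactly $j$ nodes in every cell, and hence $\ell=jm$ nodes in total. Its word lists the operations on all $\ell$ nodes. The number $X$ of regular paths has mean $A^m/p$.

**One block.** Condition on the presence of a regular path $\gamma$. Suppose a candidate regular path $\gamma'$ meets it, and their common nodes and edges form $i\ge1$ maximal subpaths. These subpaths can be chosen in at most $\ell^{2i}$ ways. If $\gamma'$ has $\nu$ nodes outside $\gamma$, it needs $\nu+i-1$ further edges.

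Give each new node weight $p$ and sum over the choices cell by cell. A cell containing an endpoint of a common subpath contributes at most $e^h$. Any other cell is either fully shared and contributes $1$, or has no shared node and contributes $A$. So the conditional expected number of regular paths meeting $\gamma$ is at most

$$\sum_{i\ge1}\ell^{2i}e^{2hi}p^{i-1}A^m=O(\ell^2A^m)=o(EX).$$

Node-disjoint paths appear independently. By Chebyshev's inequality, $X\ge EX/2$ with probability $1-o(1)$.

The paths $\gamma,\gamma'$ carry the same word with probability at most $r^{-\nu}$. Indeed, at each position where their nodes differ, the larger node occurs at no earlier position of either path, so its operation is fresh. Including this factor replaces $A$ by $A/r^j\le1$ in the cell count. Paths meeting $\gamma$ then contribute $O(\ell^2)$, and disjoint paths contribute at most $r^{-\ell}EX\le1/p$.

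Thus the number $\Pi$ of ordered pairs of regular paths with equal words has mean $O(EX/p)$. With probability $1-o(1)$ we have $\Pi\le EX/(4p^2)$. By Cauchy–Schwarz, the block then carries at least $X^2/\Pi\ge pA^m$ words. Some choice of first and last node accounts for at least $pA^m/H^2\ge p^4A^m$ of them. Call a block with such a choice *good*, and fix its two endpoints.

**Joining blocks.** Starting from node $2$, alternate gaps of $\lceil4\log(1/p)/p\rceil$ nodes with blocks, ending with a gap before node $n$. There are $(1+o(1))d/(mh)$ blocks. Reveal the operations and the edges inside the blocks.

Start with node $1$ as the current node. For each good block in turn, try to join the current node to the block's first endpoint through the preceding gap. On success, make its last endpoint the current node. Finally, try to reach $n$ through the last gap.

Each attempt uses fresh edges and fails with probability at most $p$, by Lemma A.3. By Markov's inequality, with probability $1-o(1)$ we reach $n$ after using a $1-o(1)$ fraction of the blocks. The connecting paths are fixed and all block words have the same length. Different choices of block words therefore give different words, and we obtain at least

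$$(p^4A^m)^{(1-o(1))d/(mh)}=\exp\big((1-o(1))\,d\,h^{-1}\log A\big)$$

words. Taking $j$ large proves the lemma. ∎

**Proof of Theorem 3.4.** The expected number of $1$–$n$ paths with $yd$ interior nodes is at most $d^{yd}/(yd)!\le e^{\phi(y)d}$. There are at most $n=e^{o(d)}$ possible lengths. Since $\alpha\ge1$, Markov's inequality gives $c=c(r,\varepsilon)>0$ such that, with probability $1-o(1)$, at most $e^{(\phi(\alpha)-2c)d}$ paths are longer than $(\alpha+\varepsilon)d$.

If $r\ge3$, then $\alpha=1$, and the same argument applies to lengths at most $(\alpha-\varepsilon)d$. If $r=2$, then $\phi(\alpha)=\alpha\log2$, and there are at most $2^{(\alpha-\varepsilon)d+1}$ possible words of these lengths. In both cases, after decreasing $c$, the short paths carry at most $e^{(\phi(\alpha)-2c)d}$ words.

Divide these bounds by the lower bound of Lemma A.9 with $\delta=c$. That lemma also shows that $G'$ is valid with probability $1-o(1)$, so the result holds for $G$. ∎
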